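\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\diff}{\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{Flow Matching from Non-Gaussian Sources:\\ A Short Proof by Swapping Posterior Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching can start from heavy-tailed or multimodal noise. Zhou, Zheng, Chen and Li recently proved that, for a source on $\R^d$ with total variance $V$ and an $L$-Lipschitz score, $N$ Euler steps incur a total variation error of
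\[
O\!\left(\frac{L(d+\log N)V\log^2N}{N}\right).
\]
We give a short, self-contained proof of this theorem. Its hardest ingredient, injectivity of the Euler map on a set of high probability, follows by swapping two independent posterior samples. A rescaling reduces the density comparison to one application of Jensen's inequality, and no relative entropy is used. The proof needs only the lower half of the Taylor estimate implied by a Lipschitz score. As a result, it covers Gaussian mixture sources with unequal covariances, with a constant $L$ that does not depend on the separation of the components.
\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,albergo,liu} turns a sample from a source distribution $P_{\mathsf{base}}$ into a sample from a target $P_{\mathsf{data}}$ by following an ordinary differential equation
\[
\frac{\diff x_t}{\diff t}=v_t(x_t),\qquad t\in[0,1).
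\]
The equation is usually solved by Euler's method, at the cost of one evaluation of $v_t$ per step. A convergence theory should say how many steps a given accuracy requires.

\subsection{Non-Gaussian sources in flow matching}

\citet{zhou} answered this question for all sources with finite variance and a Lipschitz score, including Student's $t$ distributions with more than two degrees of freedom. The main difficulty is that an Euler step, which is injective for a standard Gaussian source, may now send several points to the same place. This obstructs the change of variables by which one tracks the density of the sampler. They recover injectivity on a large set through a chain of estimates for the divergence between two posterior laws. Their proof is the only one we know of, and it leads us to ask:
\begin{quote}
\emph{Is there a direct reason why the Euler map is injective on most of the space, and does it yield a short proof of the full guarantee?}
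\end{quote}

\subsection{This paper}

\paragraph{Main contributions.}
We prove Theorem~1 of \citet{zhou} at full strength. We keep their plan of summing one-step errors and restricting each step to a good set, and we replace the technical work needed to carry it out.
\begin{itemize}
\item Injectivity follows from a symmetry identity for two posterior samples and the Cauchy--Schwarz inequality.
\item In rescaled coordinates, the first-order terms of the density ratio and of the Jacobian determinant cancel exactly.
\item The Lipschitz condition is weakened to a one-sided condition, which improves the guarantee for mixture sources.
\end{itemize}

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:main} define the sampler and state the theorem. Section~\ref{sec:related} credits the ideas we borrow, and Section~\ref{sec:novelty} compares the two proofs. The proof is in Section~\ref{sec:analysis}, with two short lemmas proved in the appendix.

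\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $[a]_+=\max\{a,0\}$. The Jacobian of a map $f$ has entries $[\nabla f]_{ij}=\partial_jf_i$. The law of $X$ is $P_X$, and
\[
\TV(X,Y)=\sup_{B\text{ Borel}}\{\Prob(X\in B)-\Prob(Y\in B)\}
\]
is the total variation (TV) distance between $P_X$ and $P_Y$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow matching setup.}
Let $Z\sim P_{\mathsf{base}}$ and $X_\star\sim P_{\mathsf{data}}$ be independent random vectors in $\R^d$. The linear interpolant and its population velocity field are
\begin{equation}\label{eq:velocity}
X_t=(1-t)Z+tX_\star,\qquad v_t(x)=\frac{\E[X_\star\mid X_t=x]-x}{1-t}.
\end{equation}
The source will have a bounded positive density, so Bayes' formula defines this conditional expectation at every $x$.

\paragraph{Euler discretization for sampling.}
On a grid $0<t_0<\cdots<t_N<1$, the sampler is
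\begin{equation}\label{eq:sampler}
Y_0\overset{\rm d}{=}(1-t_0)Z,\qquad Y_n=Y_{n-1}+(t_n-t_{n-1})\,v_{t_{n-1}}(Y_{n-1}),\quad 1\le n\le N.
\end{equation}
Since the target may be singular, the output $Y_N$ is compared with $X_{t_N}$. We measure the size of step $n$ by
\[
h_n=\frac{t_n-t_{n-1}}{t_{n-1}(1-t_n)}.
\]

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:source}
The source has a positive $C^1$ density $p$ on $\R^d$ and finite total variance $V=\E\|Z-\E Z\|^2$. For some $L>0$, its score $s=\nabla\log p$ satisfies
\begin{equation}\label{eq:lower}
p(z+v)\ge p(z)\exp\Big(v^\top s(z)-\frac L2\|v\|^2\Big)\qquad\text{for all }z,v\in\R^d.
\end{equation}
\end{assumption}

An $L$-Lipschitz score, as assumed by \citet{zhou}, implies \eqref{eq:lower}, because
\[
\log p(z+v)-\log p(z)-v^\top s(z)=\int_0^1v^\top\big(s(z+\theta v)-s(z)\big)\,\diff\theta\ge-\frac L2\|v\|^2.
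\]
Condition \eqref{eq:lower} says exactly that $\log p(z)+L\|z\|^2/2$ lies above its tangent planes, that is, it is convex.

\begin{assumption}\label{ass:target}
For a constant $c_R>0$, the target satisfies $\E\|X_\star\|^2\le(N+1)^{c_R}V$.
\end{assumption}

\begin{assumption}\label{ass:grid}
For constants $c_0\ge c_R+4$ and $c_s>0$, the grid satisfies
\[
t_0\le(N+1)^{-c_0/2},\qquad h_n\le\frac{c_s\log(N+1)}{N+1},\quad 1\le n\le N.
\]
\end{assumption}

\citet{zhou} also require $1-t_N\le(N+1)^{-c_0/2}$ and $c_s\log(N+1)/(N+1)\le1/2$. We use neither condition.

\subsection{Convergence theory and implications}

\begin{theorem}\label{thm:main}
Let $N\ge2$. Under Assumptions~\ref{ass:source}--\ref{ass:grid}, the sampler \eqref{eq:sampler} obeys
\[
\TV(Y_N,X_{t_N})\le\frac{CL(d+\log N)V\log^2N}{N},\qquad C=9+1632\,c_s^2.
\]
\end{theorem}

We make three remarks.
\begin{itemize}
\item \emph{Comparison with the original theorem.} The hypotheses of \citet[Theorem~1]{zhou} imply ours, and the conclusion is the same. Their constant also absorbs a factor $c_s^2$, since they regard $c_s$ as fixed.

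\item \emph{Arbitrary grids.} The proof gives the explicit bound \eqref{eq:general} for every grid and every target with a finite first moment.

\item \emph{Gaussian mixture sources.} Let $Z\sim\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Sigma_k)$ with all $\Sigma_k\succeq\lambda I$, where $\lambda>0$. Then $\log p(z)+\|z\|^2/(2\lambda)$ is a log-sum-exp of convex quadratics, and is therefore convex. Thus $L=1/\lambda$ is admissible wherever the means lie. For a shared covariance $\Sigma$, the Lipschitz constant used by \citet{zhou} carries the further factor $\max\{1,\Delta^2/4-1\}$, where $\Delta=\max_{i,j}\|\Sigma^{-1/2}(\mu_i-\mu_j)\|$.
\end{itemize}

\section{Related work}\label{sec:related}

The closest work is \citet{zhou}, which also surveys earlier guarantees for non-Gaussian sources. From it we take the telescoping of the TV error, the good set defined by two posterior second moments, and the pairing of Jensen's inequality with a log-determinant expansion. Versions of the source estimates in our Lemma~\ref{lem:source} appear there too, also obtained by integrating a Taylor bound. The sub-Gaussianity of Lipschitz scores goes back to \citet{negrea} and \citet{altschuler}. We prove everything we use from these papers.

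For Gaussian sources, TV guarantees for deterministic samplers include those of \citet{li}, \citet{liang} and \citet[Proposition~D.3]{anand}. The rescaling in our first step is a known device. \citet{song} used a change of variables of this kind to view DDIM as an Euler scheme, and \citet{do} developed it for general linear interpolants.

Our Lemma~\ref{lem:swap} is a stability estimate for posterior means; see \citet{sprungk} for the general theory of posterior stability. Its proof borrows the device behind the Metropolis--Hastings rule, namely that the minimum of a joint density and its transpose is symmetric \citep{tierney,billera}. We have not seen this device applied to the injectivity of a sampler.

\section{Technical novelty}\label{sec:novelty}

\paragraph{Injectivity by a swap.}
If two points collide under an Euler step of size $h$, their posterior means differ by $1/h$ times their distance (in the coordinates below). One therefore needs a Lipschitz-type bound for the posterior mean on a set that may not be convex. \citet[Lemma~5]{zhou} first bound the distance between the points, then the symmetrized relative entropy of the two posteriors, and then the variances of their log-likelihood ratio. They next derive a comparison inequality for expectations and apply it twice, once to the log-likelihood ratio itself.

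We replace this chain by one identity. If a pair $(W,W')$ has a positive density $k$ with respect to a product measure $\mu\otimes\mu$, then the symmetric part $\min\{k(w,w'),k(w',w)\}$ contributes nothing to the mean of $W-W'$. Hence
\[
\E[W-W']=\E\left[(W-W')\Big[1-\frac{k(W',W)}{k(W,W')}\Big]_+\right].
\]
For two independent posterior samples, the normalizing constants cancel in this ratio, and \eqref{eq:lower} bounds what remains. Only a lower bound on the ratio is needed, which is why a one-sided assumption suffices.

\paragraph{Keeping the noise fixed.}
After division by $1-t$, the interpolant is $Z+aX_\star$ with $a=t/(1-t)$. The source density is then only translated and never dilated. The dilation terms and the second-order cross term in the original density comparison do not arise.

\paragraph{Regularity and initialization.}
The functions $p$ and $\nabla p$ are bounded and the target is integrable, so the quotient rule gives the Jacobian of the posterior mean at once. The good set only needs to be measurable. These observations take the place of the weighted density estimates and Jacobian calculations in \citet[Lemmas~4 and~6]{zhou}. The initialization error is bounded directly through $\int\|\nabla p\|$.

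\section{Analysis}\label{sec:analysis}

\paragraph{Preparation.}
The following facts about the source are proved in Appendix~\ref{app:source}.

\begin{lemma}[Source estimates]\label{lem:source}
Under Assumption~\ref{ass:source}, the functions $p$ and $\nabla p$ are bounded, and
\[
\E\, e^{\|s(Z)\|^2/(4L)}\le2^{d/2},\qquad \E\|s(Z)\|^2\le2Ld,\qquad 2LdV\ge1.
\]
\end{lemma}

We also use the change of variables formula \citep[Section~3.3]{evans} in this form: if $T:\R^d\to\R^d$ is $C^1$ and is injective on a Borel set $G$, then every Borel function $f\ge0$ satisfies
\begin{equation}\label{eq:cov}
\int_Gf(T(u))\,|\det\nabla T(u)|\,\diff u\le\int_{\R^d}f(y)\,\diff y.
\end{equation}

\paragraph{Step 1: Rescaling and reducing to one step.}
Put
\[
a_n=\frac{t_n}{1-t_n},\qquad U_n=\frac{X_{t_n}}{1-t_n}=Z+a_nX_\star,\qquad \overline Y_n=\frac{Y_n}{1-t_n}.
\]
Note that $a_n-a_{n-1}=\frac{t_n-t_{n-1}}{(1-t_n)(1-t_{n-1})}=h_na_{n-1}$. Substituting \eqref{eq:velocity} into \eqref{eq:sampler} and dividing by $1-t_n$ gives
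\[
\overline Y_0\overset{\rm d}{=}Z,\qquad \overline Y_n=T_n(\overline Y_{n-1}),\qquad T_n(u)=u+h_n\,\E[a_{n-1}X_\star\mid U_{n-1}=u].
\]
Applying the same map to two random vectors cannot increase their TV distance. So $\TV(\overline Y_n,U_n)\le\TV(\overline Y_{n-1},U_{n-1})+\TV(T_n(U_{n-1}),U_n)$, and by induction
\begin{equation}\label{eq:telescope}
\TV(Y_N,X_{t_N})=\TV(\overline Y_N,U_N)\le\TV(Z,U_0)+\sum_{n=1}^N\TV\big(T_n(U_{n-1}),U_n\big).
\end{equation}

In Steps 2--4 we fix $n$ and write $h=h_n$, $W=a_{n-1}X_\star$, $U=U_{n-1}$ and $T=T_n$. Thus
\[
U=Z+W,\qquad U_n=U+hW,\qquad T(u)=u+h\,m(u),\qquad m(u)=\E[W\mid U=u].
\]
The densities of $U$ and $U+hW$ are $\rho(u)=\E\, p(u-W)$ and $q(y)=\E\, p(y-(1+h)W)$.

\paragraph{Step 2: Defining the good set.}
Given $U=u$, the vector $W$ has law $p(u-w)P_W(\diff w)/\rho(u)$, and $Z=u-W$. Let $\E_u$ denote expectation under this posterior law, and define the Borel functions
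\[
\phi(u)=\E_u\|Z-\E Z\|^2,\qquad \psi(u)=\E_u\|s(Z)\|^2,
\]
with values in $[0,\infty]$. Set
\[
M=2L(d+4\log N)\ge L,\qquad R=\frac1{7h\sqrt M},\qquad G=\{u:\ \phi(u)\le R^2,\ \psi(u)\le M\}.
\]
We have $\E\phi(U)=V$. Conditional Jensen's inequality and Lemma~\ref{lem:source} give $\E e^{\psi(U)/(4L)}\le2^{d/2}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\Prob(U\notin G)\le\frac V{R^2}+2^{d/2}e^{-M/(4L)}\le49h^2MV+N^{-2}.
\end{equation}

\paragraph{Step 3: Proving injectivity on the good set.}
The swap yields the next lemma, proved in Appendix~\ref{app:swap}.

\begin{lemma}[Swap inequality]\label{lem:swap}
Let $x,y\in G$, and let $W_x,W_y$ be independent samples from the posterior laws of $W$ given $U=x$ and $U=y$. Then
\[
\|m(x)-m(y)\|\le3\sqrt M\,\|x-y\|\,\big(\E\|W_x-W_y\|^2\big)^{1/2}.
\]
\end{lemma}

Suppose that $x,y\in G$ and $T(x)=T(y)$. With $\alpha=y-x$ and $D=W_x-W_y$, this means that $\E D=m(x)-m(y)=\alpha/h$. In particular $\alpha^\top\E D\ge0$, so
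\[
\E\|D\|^2\le\E\|D+\alpha\|^2=\E\|(y-W_y)-(x-W_x)\|^2\le\big(\sqrt{\phi(y)}+\sqrt{\phi(x)}\big)^2\le4R^2.
\]
Lemma~\ref{lem:swap} now gives $\|\alpha\|\le6hR\sqrt M\,\|\alpha\|=\frac67\|\alpha\|$. Hence $x=y$, and $T$ is injective on $G$.

\paragraph{Step 4: Comparing the densities.}
Since $p$ and $\nabla p$ are bounded and continuous and $\E\|W\|<\infty$, dominated convergence shows that $m(u)=\E[Wp(u-W)]/\rho(u)$ is $C^1$. Fix $u\in G$ and put $\xi=W-m(u)$. Under the posterior law, $\xi=-(Z-\E_uZ)$, so $\E_u\|\xi\|^2\le\phi(u)$. The quotient rule and the Cauchy--Schwarz inequality give
\[
A:=h\nabla m(u)=h\,\E_u[\xi\,s(Z)^\top],\qquad \|A\|_{\rm F}^2\le h^2M\phi(u)\le\frac1{49}.
\]
As $|\tr A^j|\le\|A\|_{\rm F}^j$ for $j\ge2$, we get
\begin{equation}\label{eq:det}
\det\nabla T(u)=\det(I+A)=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}j\tr A^j\Big)\ge\exp\big(\tr A-\|A\|_{\rm F}^2\big).
\end{equation}
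Next, $T(u)-(1+h)W=(u-W)-h\xi$. So \eqref{eq:lower} and Jensen's inequality give
\begin{equation}\label{eq:ratio}
\frac{q(T(u))}{\rho(u)}=\E_u\frac{p(Z-h\xi)}{p(Z)}
\ge\E_u\exp\Big(-h\,\xi^\top s(Z)-\frac{Lh^2}2\|\xi\|^2\Big)
\ge\exp\Big(-\tr A-\frac{Lh^2}2\phi(u)\Big).
\end{equation}
The traces cancel in the product of \eqref{eq:det} and \eqref{eq:ratio}. Using $L\le M$ and $e^{-r}\ge1-r$, we obtain
\[
q(T(u))\det\nabla T(u)\ge\rho(u)\big(1-2h^2M\phi(u)\big),\qquad u\in G.
\]
By Step 3 we may apply \eqref{eq:cov} to $f=q\mathbf 1_B$, for any Borel set $B$. This yields
\[
\Prob(U+hW\in B)\ge\int_{G\cap T^{-1}(B)}\rho\,(1-2h^2M\phi)\ge\Prob(T(U)\in B)-\Prob(U\notin G)-2h^2MV.
\]
Together with \eqref{eq:bad}, it follows that
\begin{equation}\label{eq:onestep}
\TV\big(T_n(U_{n-1}),U_n\big)\le51h_n^2MV+N^{-2}.
\end{equation}

\paragraph{Step 5: Summing the errors.}
For each $w\in\R^d$, integrating $\nabla p$ along a segment and using Lemma~\ref{lem:source} gives
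\[
\int|p(z-w)-p(z)|\,\diff z\le\|w\|\int\|\nabla p\|=\|w\|\,\E\|s(Z)\|\le\|w\|\sqrt{2Ld}.
\]
Averaging over $w=a_0X_\star$ bounds $2\,\TV(Z,U_0)$. Hence \eqref{eq:telescope} and \eqref{eq:onestep} imply
\begin{equation}\label{eq:general}
\TV(Y_N,X_{t_N})\le\frac{a_0}2\sqrt{2Ld}\;\E\|X_\star\|+\frac1N+102\,L(d+4\log N)V\sum_{n=1}^Nh_n^2.
\end{equation}
Up to here we have used only Assumption~\ref{ass:source} and $\E\|X_\star\|<\infty$.

Assumptions~\ref{ass:target} and~\ref{ass:grid} give $\E\|X_\star\|\le(N+1)^{c_R/2}\sqrt V$ and $a_0\le2t_0\le2(N+1)^{-c_R/2-2}$. The first term of \eqref{eq:general} is therefore at most $\sqrt{2LdV}/N^2$. Since $2LdV\ge1$ and $9\log^22>4$, the first two terms together are at most $4LdV/N\le9LdV\log^2N/N$. Finally, $\log(N+1)\le2\log N$ gives $\sum_nh_n^2\le4c_s^2\log^2N/N$, so the third term is at most $1632\,c_s^2L(d+\log N)V\log^2N/N$. This proves Theorem~\ref{thm:main}.\qed

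\section{Discussion}

Beyond finite variance, the convergence of the Euler sampler rests on the single inequality \eqref{eq:lower}. Integrating it controls the score, applying it to a swapped pair gives injectivity, and averaging it over a posterior compares the densities. We have not improved the dependence on dimension. For a standard Gaussian source, Theorem~\ref{thm:main} gives an error of order $d^2/N$ up to logarithms, whereas analyses specific to Gaussian noise reach $d/N$ for the probability flow sampler \citep{li}. We do not know whether the extra factor $d$ can be removed for general sources. Learned velocity fields are also not treated here.

\appendix

\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:source}}\label{app:source}

Integrating \eqref{eq:lower} over $v$ gives
\[
1\ge(2\pi/L)^{d/2}\,p(z)\,e^{\|s(z)\|^2/(2L)}.
\]
Hence $p$ and $\|\nabla p\|=p\|s\|$ are bounded. If we first multiply \eqref{eq:lower} by $e^{-L\|v\|^2/2}$ and then integrate over both $v$ and $z$, we get
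\[
(2\pi/L)^{d/2}\ge(\pi/L)^{d/2}\,\E\, e^{\|s(Z)\|^2/(4L)}.
\]
This is the exponential bound, and Jensen's inequality turns it into $\E\|s(Z)\|^2\le2Ld\log2\le2Ld$. Lastly, the $C^1$ function $(z_i-\E Z_i)p(z)$ and its $i$th partial derivative are integrable, so that derivative integrates to zero. Summing over $i$ and applying the Cauchy--Schwarz inequality gives $1\le d=-\E[(Z-\E Z)^\top s(Z)]\le\sqrt{2LdV}$.\qed

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

With respect to $P_W\otimes P_W$, the pair $(W_x,W_y)$ has density
\[
k(w,w')=\frac{p(x-w)\,p(y-w')}{\rho(x)\rho(y)}.
\]
The function $(w-w')\min\{k(w,w'),k(w',w)\}$ is integrable and changes sign when $w$ and $w'$ are swapped, so its integral is zero. Subtracting it from $(w-w')k(w,w')$ and integrating gives
\begin{equation}\label{eq:swap}
m(x)-m(y)=\E\big[(W_x-W_y)\,[1-r]_+\big],\qquad r=\frac{k(W_y,W_x)}{k(W_x,W_y)}.
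\end{equation}
Put $\alpha=y-x$, $Z_x=x-W_x$, $Z_y=y-W_y$ and $S=\|s(Z_x)\|+\|s(Z_y)\|$. Applying \eqref{eq:lower} to each factor,
\[
r=\frac{p(Z_x+\alpha)}{p(Z_x)}\cdot\frac{p(Z_y-\alpha)}{p(Z_y)}\ge\exp\big(-\|\alpha\|S-L\|\alpha\|^2\big).
\]
Since $1-e^{-a-b^2}\le\min\{1,a+b^2\}\le a+b$ for $a,b\ge0$, it follows that $[1-r]_+\le\|\alpha\|(S+\sqrt L)$. The $L^2$ norm of $S+\sqrt L$ is at most $\sqrt{\psi(x)}+\sqrt{\psi(y)}+\sqrt L\le3\sqrt M$. The lemma follows by applying the Cauchy--Schwarz inequality to \eqref{eq:swap}.\qed

\end{document}
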